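# How Much Misspecification Can Game-Theoretic Planning Tolerate? Sharp Exponents for the Game-to-Real Gap in Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that acts on an equilibrium of its own model of a game may pay much more than it predicted if the other agents solved slightly different models. Ferguson, Maheshwari, Wu and Sastry call this excess the game-to-real gap. We ask how closely the models must agree before *any* planning rule can keep it small. We consider $n$ players with $m$ actions each, costs in $[0,1]$, and models within $\delta$ of the true game in every entry. The players cannot communicate, but they may share a random seed. Each must predict an $\varepsilon$-equilibrium of its own model and suffer a gap of at most $\varepsilon$.

For every fixed $n\ge2$ and slowly vanishing accuracy, such as $\varepsilon=(\log\log m)^{-3}$, we prove that the largest $\delta$ tolerable in the worst case is $(\log m)^{-3/2+o(1)}$. For $n\ge3$, small constant accuracies give exponents arbitrarily close to $3/2$. For a fixed, sufficiently large $m$ and a fixed, sufficiently small $\varepsilon$, the largest tolerable $\delta$ is of order $1/n$, up to a factor $\log\log n$. Below these thresholds, all players can make the same prediction with probability $1-\varepsilon$, and the gap is then zero. Above them, every rule fails on some instance with probability at least $2/3$.

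## I. Introduction

Autonomous systems often commit to a strategy before they meet one another. Each builds a game, computes an equilibrium, and executes its own part of it. The joint action that results is assembled from solutions to several different problems, and nothing guarantees that the pieces fit.

Ferguson, Maheshwari, Wu and Sastry [1] measure the damage by the *game-to-real gap*, a player's realized cost minus its predicted cost. They compute this gap for exact Nash planning in quadratic network games, and they show that small disagreements can make it large. They leave open other classes of games, and the possibility of giving up some nominal performance in exchange for robustness. Together these questions ask for a fundamental limit: if the planning rule may be designed freely, how much misspecification can it absorb?

We determine this limit for finite games, up to lower-order factors, in two regimes. With many actions, a fixed number of players and slowly vanishing accuracy, it is $(\log m)^{-3/2}$. With many players, a sufficiently large fixed number of actions and a small fixed accuracy, it is $1/n$. In particular, no fixed level of model accuracy suffices for all finite games, even with shared randomness and unlimited computation.

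Earlier work on misspecified games studies particular solution concepts, for instance in congestion games [2] and model predictive control [3]. Robust and regularized equilibria [4], [5] are further specific proposals. Our impossibility results apply to all rules at once. Like the contagion arguments of global games [6], they follow a chain of nearly identical models.

The closest general framework is replicability [7], [8], in which a shared seed makes an algorithm return the same output on different samples. Randomized clustering of metric spaces [9] has a similar aim. Standard tools from that area, combined with small-support equilibria [10], [11], tolerate errors of order $(\log m)^{-2}$ for fixed $n$ and $\varepsilon$. Lower bounds for generic selection problems do not transfer directly to games. Players need only compatible plans, not identical ones, and the equilibria of nearby games cannot be prescribed at will. We know of no earlier bound on the entrywise misspecification that arbitrary seeded rules can tolerate.

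Section II defines planning rules and their tolerance, and Section III-A states the results. Section III-B constructs the rules from known probabilistic tools. Our main contribution is the pair of matching impossibility results. Section III-C gives fixed-point problems that change very slowly while all their approximate solutions move quickly, which settles the many-player regime. Section III-D couples about $\log m$ such problems in one game, which produces the exponent $3/2$.

## II. Modeling Planning Rules and Their Tolerance

For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|$ is the *root mean square* of the entries. The inner product $\langle\cdot,\cdot\rangle$ is normalized in the same way. We write $I=[-4,4]$. Constants $c$, $C$ and those hidden in $O(\cdot)$ are absolute unless they carry a subscript.

### A. Finite games and conjectures

A game $G=(J_1,\dots,J_n)$ consists of cost functions $J_i:[m]^n\to[0,1]$, extended to profiles of independent mixed strategies by expectation. The regret of a mixed profile $u$ is
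$$\operatorname{reg}_G(u)=\max_i\Big(J_i(u)-\min_{u_i'}J_i(u_i',u_{-i})\Big),$$
and $u$ is an *$\varepsilon$-equilibrium* if $\operatorname{reg}_G(u)\le\varepsilon$. Regret is $2$-Lipschitz in $G$ for the norm $\|\cdot\|_\infty$.

**Definition 1.** A *$\delta$-instance* consists of a true game $G$ and conjectured games $G^{(1)},\dots,G^{(n)}$ with $\|G^{(i)}-G\|_\infty\le\delta$. As in [1], player $i$'s own cost is correct in $G^{(i)}$.

### B. Planning rules and the game-to-real gap

**Definition 2.** A *planning rule* consists of a random seed $\omega$, independent of the instance, and maps $\sigma_1,\dots,\sigma_n$ that are measurable in the seed. Player $i$ predicts the mixed profile $u^{(i)}=\sigma_i(G^{(i)},\omega)$. The realized profile is $u^\circ=(u^{(1)}_1,\dots,u^{(n)}_n)$, and the *game-to-real gap* of player $i$ is $J_i(u^\circ)-J_i(u^{(i)})$.

This includes deterministic rules, privately randomized rules, and different solution concepts for different players. A rule that ignores the game has zero gap, so a useful guarantee must also require sensible predictions.

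**Definition 3.** For a given instance and seed, the outcome is

- *$\varepsilon$-faithful* if each $u^{(i)}$ is an $\varepsilon$-equilibrium of $G^{(i)}$ and each gap is at most $\varepsilon$;
- *$\varepsilon$-stable* if $u^\circ$ is an $\varepsilon$-equilibrium of $G$;
- *$\varepsilon$-unanimous* if all predictions equal one profile that is an $\varepsilon$-equilibrium of $G$ and of every $G^{(i)}$.

For $\varepsilon\in(0,1/2]$, the *tolerance* $\delta^*(n,m,\varepsilon)$ is the supremum of those $\delta\in[0,1]$ for which some rule is $\varepsilon$-faithful with probability at least $1-\varepsilon$ on every $\delta$-instance.

A unanimous outcome is both faithful and stable, and all its gaps are zero.

## III. Evaluating the Tolerance of Finite Games

### A. Main results

Fix $n$ and $m$. We call $\delta$ *safe* at accuracy $\varepsilon$ if some rule is $\varepsilon$-unanimous with probability at least $1-\varepsilon$ on every $\delta$-instance. We call $\delta$ *fatal* at accuracy $\varepsilon$ if, for every rule, there is a $\delta$-instance on which the outcome is neither $\varepsilon$-faithful nor $\varepsilon$-stable with probability at least $2/3$.

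Safe values bound $\delta^*$ from below, and fatal values bound it from above. A fatal value stays fatal if $\delta$ increases or $\varepsilon$ decreases.

**Theorem 1 (many actions).**

(a) For all $n,m\ge2$ and $\varepsilon\in(0,1/2]$, the value
$$\delta=\frac{c\,\varepsilon^4}{n^2\log m\,\sqrt{\log(nm/\varepsilon)}}$$
is safe at accuracy $\varepsilon$.

(b) For every $\gamma\in(0,1)$ there are $\varepsilon_\gamma>0$ and $m_\gamma$ such that, for $m\ge m_\gamma$, the value
$$\delta=(\log m)^{-3/2+\gamma}$$
is fatal at accuracy $\varepsilon_\gamma$ if $n\ge3$, and at accuracy $\varepsilon_\gamma/(\log\log m)^2$ if $n=2$.

**Theorem 2 (many players).**

(a) For all $m\ge2$ and $\varepsilon\in(0,1/2]$ there is $c_{m,\varepsilon}>0$ such that $\delta=c_{m,\varepsilon}/(n\log\log n)$ is safe at accuracy $\varepsilon$ for all $n\ge3$.

(b) There are absolute constants $\varepsilon_0>0$, $m_0$ and $C$ such that $\delta=C/(n\log m)$ is fatal at accuracy $\varepsilon_0$ for all $n\ge2$ and $m\ge m_0$.

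**Corollary 1.** Fix $n\ge2$, and let $\varepsilon_m\to0$ with $\varepsilon_m=(\log m)^{-o(1)}$. If $n=2$, assume also that $\varepsilon_m=o((\log\log m)^{-2})$. Then
$$\delta^*(n,m,\varepsilon_m)=(\log m)^{-3/2+o(1)}.$$
For fixed $m\ge m_0$ and $\varepsilon\le\varepsilon_0$, we have $\delta^*(n,m,\varepsilon)=n^{-1+o(1)}$.

The same exponents hold if the tolerance is defined through stability or unanimity. Thus, in these regimes, keeping the gap small requires essentially the same worst-case model accuracy as agreeing exactly on an entire profile.

### B. Planning rules that close the gap

A mixed strategy is *$k$-uniform* if all its probabilities are multiples of $1/k$. Babichenko, Barman and Peretz [11] proved that, for a suitable $k=O(\varepsilon^{-2}\log(nm/\varepsilon))$, every game has an $\varepsilon/2$-equilibrium in $k$-uniform strategies. Let $Y$ be the set of $k$-uniform profiles. Then
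$$\log|Y|\le\min\{nk\log m,\ nm\log(k+1)\}.\tag{1}$$
In both rules below, the seed is a family $(\xi_u)_{u\in Y}$ of independent exponential variables with mean one. The first rule is the exponential mechanism [12] with shared noise.

*Proof of Theorem 2(a).* Let $\beta=(4/\varepsilon)\log(2|Y|/\varepsilon)$ and $\delta\le\varepsilon/(8\beta)$. Player $i$ predicts the $u\in Y$ that minimizes $\xi_u\exp(\beta\operatorname{reg}_{G^{(i)}}(u))$.

Let $u^*$ be the minimizer for the true game. Its law is proportional to $w_u=\exp(-\beta\operatorname{reg}_G(u))$. Hence its regret exceeds $3\varepsilon/4$ with probability at most $|Y|e^{-\beta\varepsilon/4}=\varepsilon/2$. All players select $u^*$ if it beats every competitor by a factor greater than $e^{4\beta\delta}$. This has probability
$$\sum_u\frac{w_u}{w_u+e^{4\beta\delta}\sum_{u'\ne u}w_{u'}}\ \ge\ e^{-4\beta\delta}\ \ge\ 1-\varepsilon/2 .$$
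Since $2\delta\le\varepsilon/4$, the outcome is $\varepsilon$-unanimous with probability at least $1-\varepsilon$. The second bound in (1) gives the stated rate. ∎

For fixed $n$ and $\varepsilon$, this argument gives only $\delta$ of order $(\log m)^{-2}$. To improve it, we combine duality with reversible Markov chains as in Ball [14], the forward–backward martingale estimate of [15], and the entropy-increment inequality of [16].

**Lemma 1.** Let $X$ be a finite set of games, let $d=nm^n$, and let $T\ge1$ be an integer. There are distributions $(p_G)_{G\in X}$ on $Y$ such that
$$\mathbb E_{u\sim p_G}(\operatorname{reg}_G(u)-\varepsilon/2)_+\le24\delta\sqrt{T\log 2d}\tag{2}$$
for all $G\in X$, and
$$\operatorname{TV}(p_G,p_{G'})\le4\sqrt{\log|Y|/T}\tag{3}$$
for all $G,G'\in X$ with $\|G-G'\|_\infty\le2\delta$.

*Proof.* Divide each constraint by its right-hand side. The constraints are convex in $p$, so by the minimax theorem it suffices to satisfy an arbitrary convex combination of them.

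Place the weight of (2) on the pair $(G,G)$, and split the weight of (3) equally between $(G,G')$ and $(G',G)$. This symmetric distribution is the law of $(G_0,G_1)$ for a stationary reversible chain $(G_i)$ with steps of size at most $2\delta$. It is enough to satisfy (2) at $G_0$ and (3) at $(G_0,G_1)$ in expectation, with the right-hand sides halved.

Choose an $\varepsilon/2$-equilibrium $\hat u(G)\in Y$ of each $G$. Let $p^i_G$ be the law of $\hat u(G_i)$ given $G_0=G$, and put $p_G=\frac1T\sum_{i=0}^{T-1}p^i_G$.

Let $b(G)=\mathbb E[G_1-G_0\mid G_0=G]$ and $\Delta_j^\pm=G_{j\pm1}-G_j-b(G_j)$. For $i\ge1$,
$$2(G_i-G_0)=\sum_{j=1}^{i-1}\Delta_j^+-\sum_{j=1}^{i-1}\Delta_j^-+(G_i-G_{i-1})+(G_1-G_0).$$
The two sums are martingales, one in forward time and one in reversed time. Each coordinate of each increment lies conditionally in an interval of length $4\delta$. Hoeffding's lemma, applied to the $2d$ signed coordinates, gives for $i\le T$
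$$\mathbb E\|G_i-G_0\|_\infty\le2\delta\sqrt{2T\log2d}+2\delta\le6\delta\sqrt{T\log2d}.$$
Since regret is $2$-Lipschitz, this proves the halved form of (2).

Next, let $h_i$ be the conditional entropy of $\hat u(G_i)$ given $G_0$. Stationarity and the Markov property give
$$\mathbb E\operatorname{KL}(p^i_{G_1}\,\|\,p^{i+1}_{G_0})=h_{i+1}-h_i,$$
and these increments sum to at most $\log|Y|$. Moreover,
$$T(p_{G_1}-p_{G_0})=\sum_{i=0}^{T-1}(p^i_{G_1}-p^{i+1}_{G_0})+(p^T_{G_0}-p^0_{G_0}).$$
By Pinsker's and Jensen's inequalities, $\mathbb E\operatorname{TV}(p_{G_0},p_{G_1})\le\sqrt{\log|Y|/(2T)}+1/T\le2\sqrt{\log|Y|/T}$. ∎

*Proof of Theorem 1(a).* Let $X$ be a finite $\delta/2$-net of all games, and put $T=\lceil256n^2\varepsilon^{-2}\log|Y|\rceil$. Each player rounds its conjecture to a nearest $G'\in X$ and predicts the $u$ that minimizes $\xi_u/p_{G'}(u)$.

This is correlated sampling [13]. The output has law $p_{G'}$, and two laws $p,p'$ give the same output with probability at least
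$$\frac{\sum_u\min(p(u),p'(u))}{\sum_u\max(p(u),p'(u))}\ge1-2\operatorname{TV}(p,p').$$
Let $u^*$ be the output for the rounded true game. By (3), all players predict $u^*$ with probability at least $1-\varepsilon/2$.

Suppose $\delta\le\varepsilon^2/(192\sqrt{T\log2d})$. By (2) and Markov's inequality, $u^*$ has regret at most $3\varepsilon/4$ in the rounded true game with probability at least $1-\varepsilon/2$. Its regret in the true and conjectured games is then at most $3\varepsilon/4+3\delta\le\varepsilon$. The first bound in (1) and $\log2d=O(n\log m)$ give the stated rate. ∎

### C. Many-player games with an unavoidable gap

Both impossibility results rest on the following construction. When $s=1$, it changes a map by only $O(1/t)$ per step, yet within $t$ steps every approximate fixed point is carried far away.

**Proposition 1.** There are an absolute integer $C_0\ge30$ and an absolute $\eta>0$ with the following property. For all integers $s\ge1$, $t\ge C_0$ and $r\ge C_0t$, there are a stationary reversible Markov chain $(\theta_i)$ on a finite set $\Theta$ and $C_0$-Lipschitz maps $F_\theta:I^r\to I^r$ such that:

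(a) $\|F_\theta(z)-F_{\theta'}(z)\|_\infty\le4/(st)$ for every $z$ and every possible transition $\theta\to\theta'$.

(b) Put $\operatorname{Fix}(\theta)=\{z:\|F_\theta(z)-z\|\le\eta\}$. Call $\theta$ and $\theta'$ *linked* if one can pass from $\operatorname{Fix}(\theta)$ to $\operatorname{Fix}(\theta')$ in at most $t/10$ jumps, each of length at most $1/4$, between points of $\bigcup_{\vartheta\in\Theta}\operatorname{Fix}(\vartheta)$. If $T=16s^2t$, or if $s=1$ and $T=t$, then
$$\Pr[\theta_0\text{ and }\theta_T\text{ are linked}]\le2\cdot4^{-t}.$$

The proof is in the Appendix. It encodes a directed path in a vector field, following Hirsch, Papadimitriou and Vavasis [17] and Rubinstein's Euclidean version [18]. We move the end of the path by the rotations of the near-perfect matching chain [19]. The new step is to fade the field out over graph distance $\Theta(t)$ around that end, so that rewiring the path is almost invisible.

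We also need a form of the Blakley–Roy inequality [20]. It shows that a rule that often succeeds on one transition must succeed along a whole trajectory with probability that is only exponentially small in its length.

**Lemma 2.** Let $(\theta_i)$ be a finite stationary reversible chain, let $S$ be a set of ordered pairs of states, and let $q=\Pr[(\theta_1,\theta_0)\in S]$. For even $T\ge2$,
$$\Pr\big[(\theta_i,\theta_{i-1})\in S\text{ and }(\theta_i,\theta_{i+1})\in S\text{ for all odd }i<T\big]\ge q^T.\tag{4}$$

*Proof.* Let $P$ be the transition matrix. On $L^2$ of the stationary law, define $(Af)(\theta)=\sum_{\theta'}P(\theta,\theta')\mathbf 1_S(\theta,\theta')f(\theta')$. By reversibility, the probability in (4) equals $\langle1,(A^*A)^{T/2}1\rangle_{L^2}$. The operator $A^*A$ is positive semidefinite, so Jensen's inequality bounds this below by $\|A1\|_{L^2}^T\ge q^T$. ∎

Both proofs use this lemma in the same way. We attach a game $G_\theta$ to each state. For a transition $(\theta,\theta')$, the true game is $G_{\theta'}$. Some players, whose own costs do not depend on the state, conjecture $G_\theta$. All other players know the true game.

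Fix a rule and a value of its seed, and let $S$ be the set of transitions with a faithful or stable outcome. If $q\le1/3$ for every value of the seed, then averaging yields one instance on which the rule succeeds with probability at most $1/3$.

Our games have costs in $[-200,200]$ and are analyzed at accuracy $\lambda^2$ for a small $\lambda\in(0,1)$. The map $J\mapsto\frac12+J/400$ converts this to costs in $[0,1]$ and accuracy $\lambda^2/400$. We reach exactly $m$ actions by duplicating actions, and exactly $n$ players by adding players who have constant cost and affect nobody. Let $I_\lambda\subset I$ be a grid of mesh at most $\lambda$ with $O(1/\lambda)$ points.

*Proof of Theorem 2(b).* We use an imitation game, as in [21]. Let $\lambda$ be a small absolute constant. Put $b=\lfloor\log m/\log|I_\lambda|\rfloor$ and $r=b\lfloor n/2\rfloor$, and let $t$ be the largest even integer at most $r/C_0$. For large $m_0$ we have $t\ge C_0$ and $t\ge cn\log m$. Apply Proposition 1 with $s=1$ and $T=t$.

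There are two groups of $\lfloor n/2\rfloor$ players. The $i$th player of the first group chooses a block $z_i\in I_\lambda^b$ of a vector $z\in I^r$. The $i$th player of the second group chooses the corresponding block $z_i'$ of $z'\in I^r$. Their respective costs in $G_\theta$ are
$$\|z-z'\|^2+\lambda\|z_i-z_i'\|^2,\qquad \|z'-F_\theta(z)\|^2+\lambda\|z_i'-F_\theta(z)_i\|^2 .$$
The first group holds the conjecture. After rescaling, each transition gives a $(1/t)$-instance.

Each player can deviate to the rounded mean of its target. Hence in any $\lambda^2$-equilibrium of $G_\theta$,
$$\mathbb E\|z_i-\mathbb Ez_i'\|^2=O(\lambda),\qquad\mathbb E\|z_i'-\mathbb EF_\theta(z)_i\|^2=O(\lambda)$$
for all $i$. So $z$ and $z'$ have variance $O(\lambda)$, and so does the Lipschitz image $F_\theta(z)$. It follows that every expected cost in the equilibrium is $O(\lambda)$.

If $(\theta,\theta')\in S$, all realized costs are therefore $O(\lambda)$, under either criterion of success. In the realized profile, both $\mathbb E\|z-z'\|^2$ and $\mathbb E\|z'-F_{\theta'}(z)\|^2$ are thus $O(\lambda)$. Since $z$ and $z'$ are independent, both again have variance $O(\lambda)$. For small $\lambda$ we conclude that
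$$\|\mathbb Ez-\mathbb Ez'\|\le1/100,\qquad \mathbb Ez'\in\operatorname{Fix}(\theta').$$

Here $\mathbb Ez$ depends only on $\theta$, and $\mathbb Ez'$ depends only on $\theta'$. On the event in (4), we obtain points of $\operatorname{Fix}(\theta_0),\operatorname{Fix}(\theta_2),\dots,\operatorname{Fix}(\theta_t)$ with consecutive distances at most $1/50$. Keeping every tenth point and the last one shows that $\theta_0$ and $\theta_t$ are linked. Hence $q^t\le2\cdot4^{-t}$, and $q\le1/3$. ∎

### D. The exponent 3/2

For fixed $n$, Theorem 2(b) gives only $\delta^*=O(1/\log m)$. To gain a further factor $\sqrt{\log m}$, we run $t\approx\log m$ independent copies of Proposition 1 with $s\approx\sqrt t$. Alone this achieves nothing, because a planner can update a few copies at a time. We must arrange that a change in a small fraction of the copies causes a large change in play.

#### 1) Amplifying small changes

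We use random Fourier features [22]. The proof of the next lemma is in the Appendix.

**Lemma 3.** For every $\ell\ge2$ there is an integer $B=O(\log\ell)$ and, for every $d$, a $5\ell$-Lipschitz map $h:I^d\to[-1,1]^{Bd}$, with the following property. For a matrix $U$ with entries in $I$, let $\Phi(U)$ be obtained by applying $h$ to each column, and then to each row of the result. Then
$$\|\Phi(U)-\Phi(U')\|<1/12\quad\Longrightarrow\quad\|U-U'\|<30/\ell .$$

#### 2) The game

Fix integers $Q\ge2$ and $L\ge1$. Put $\ell=600Q$, $\Lambda=\max(C_0,5\ell)$, $r=C_0t$ and $D=2L+2$. A state is now a tuple $\theta=(\theta^1,\dots,\theta^t)\in\Theta^t$, whose coordinates move independently. This product chain is stationary and reversible.

The game will enforce the matrix equations
$$U_j=\varphi_j(U_{j^-}),\qquad j=0,\dots,D,$$
where $0^-=1$ and $j^-=j-1$ otherwise. We call $j$ a *layer*. The matrices $U_0$ and $U_1$ have size $t\times r$, and the maps are as follows.

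- $\varphi_0$ and $\varphi_D$ are the identity.
- $\varphi_1$ applies $F_{\theta^a}$ to row $a$.
- For $1\le i\le L$, the map $\varphi_{2i}$ applies $h$ to each column, and $\varphi_{2i+1}$ applies $h$ to each row.

Thus $\varphi_j$ acts column by column for even $j$, and row by row for odd $j$, through $\Lambda$-Lipschitz maps. The last matrix has $B^Lt$ rows and $B^Lr$ columns. Indices of smaller matrices are read modulo their dimensions, which divide these numbers.

One player will hold rows and the other columns, as in birthday repetition [24], [18].

- Alice chooses an index $a\in[B^Lt]$, a sign vector $\psi_A\in\{\pm1\}^{B^Lr}$, and, for each even $j$, a proposal $z_j$ for row $a$ of $U_j$.
- Bob chooses an index $b\in[B^Lr]$, a sign vector $\psi_B\in\{\pm1\}^{B^Lt}$, and, for each odd $j$, a proposal $z_j$ for column $b$ of $U_j$.
- A referee chooses a layer $\iota\in\{0,\dots,D\}$.

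All proposals have entries in $I_\lambda$. Let $w_j$ be the value that $z_j$ assigns to position $(a,b)$. Let $f_j$ be the value at that position obtained by applying $\varphi_j$ to the other player's proposal $z_{j^-}$. Put $e_j=(w_j-f_j)^2\le64$.

To keep the indices nearly uniform, we use a version of Althöfer's gadget [23],
$$g=\big(\psi_B(a)-\overline{\psi_B}\big)-\big(\psi_A(b)-\overline{\psi_A}\big),$$
where a bar denotes the average entry. With $W_j=\mathbf 1[j\in\{\iota,\iota^-,D\}]$, the costs in $G_\theta$ are
$$J_A=g+\lambda\sum_{j\text{ even}}W_je_j,\qquad J_B=-g+\lambda\sum_{j\text{ odd}}W_je_j,\qquad J_R=-e_\iota .$$
In the two-player version there is no referee, and $J_A$ and $J_B$ are averaged over a uniform $\iota$.

Only $e_1$ depends on $\theta$, so Alice's cost does not. She holds the conjecture. After rescaling, each transition gives a $1/(st)$-instance.

For a mixed strategy $x$ of Alice, let $M_A(x)$ be the matrix whose row $a$ is $\mathbb E[z_D\mid a]$. For a mixed strategy $y$ of Bob, let $M_B(y)$ be the matrix whose column $b$ is $\mathbb E[z_{D-1}\mid b]$. Conditional means on null events are set to zero.

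**Proposition 2.** Put $\mu=\Lambda^2\lambda$ for three players, and $\mu=(D+1)\Lambda^2\lambda$ for two.

(a) For every $\lambda^2$-equilibrium of $G_\theta$ in which Bob plays $y$, there are matrices $U_0,\dots,U_D$ with entries in $I$ such that $U_D=M_B(y)$ and
$$\|U_j-\varphi_j(U_{j^-})\|=O(\Lambda\sqrt\mu)\quad\text{for all }j.$$

(b) Suppose that the outcome on a transition $(\theta,\theta')$ is $\lambda^2$-faithful or $\lambda^2$-stable, and that Alice and Bob play $x$ and $y$. Then $y$ is part of a $\lambda^2$-equilibrium of $G_{\theta'}$, and $\|M_A(x)-M_B(y)\|=O(\sqrt\mu)$.

*Proof.* Consider a $\lambda^2$-equilibrium. Let $\alpha$ and $\beta$ be the $\ell_1$ distances of the laws of $a$ and $b$ from uniform. By independence, $|\mathbb Eg|\le\alpha+\beta$.

Alice can obtain $\mathbb Eg=-\beta$ by choosing $a$ uniformly and $\psi_A$ optimally. Likewise, Bob can obtain $-\mathbb Eg=-\alpha$. Since $J_A+J_B\ge0$, adding their equilibrium conditions gives
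$$\alpha+\beta\le2\lambda^2+\lambda(R_A+R_B),\tag{5}$$
where $R_A$ and $R_B$ are the deviators' expected sums $\sum W_je_j$, for any proposals they care to use. These sums are at most $192$, so $\alpha+\beta=O(\lambda)$.

For even $j$, define $U_j(a,b)$ as the mean of $f_j$ over Bob's strategy, with the row index fixed at $a$, conditioned on his index selecting column $b$ of layer $j$. For odd $j$, exchange the roles of the players. Then $U_D=M_B(y)$. Put
$$X_j=\mathbb E(w_j-U_j(a,b))^2,\qquad N_j=\mathbb E(f_j-U_j(a,b))^2 .$$
The players are independent, so the cross term vanishes and $\mathbb Ee_j=X_j+N_j$.

Alice or Bob may keep the index and sign vector, and replace each proposal by the rounded row or column of $U_j$. For that player's layers, this reduces $X_j$ to at most $\lambda^2$ and leaves $N_j$ unchanged. Therefore
$$\sum_j(\mathbb EW_j)X_j=O(\lambda).\tag{6}$$

Let $\widetilde U_j=\varphi_j(U_{j^-})$. The proposal $z_{j^-}$ is independent of the other player's index, which is within $O(\lambda)$ of uniform. The Lipschitz bound thus gives
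$$\mathbb E(f_j-\widetilde U_j(a,b))^2\le\Lambda^2X_{j^-}+O(\Lambda^2\lambda).$$
The left side equals $N_j+\mathbb E(U_j(a,b)-\widetilde U_j(a,b))^2$. Replacing the law of $(a,b)$ by the uniform law in the last term, we get
$$N_j+\|U_j-\widetilde U_j\|^2\le\Lambda^2X_{j^-}+O(\Lambda^2\lambda).\tag{7}$$

Since $W_\iota=W_{\iota^-}=1$, (6) and (7) imply $\mathbb Ee_\iota=O(\Lambda^2\lambda)$. The referee's equilibrium condition gives $\max_j\mathbb Ee_j\le\mathbb Ee_\iota+\lambda^2$. With two players, we have instead $\max_j\mathbb Ee_j\le(D+1)\mathbb Ee_\iota$. In both cases $X_j+N_j=O(\mu)$ for every $j$, and (7) proves (a).

Now use the rounded rows and columns of the $U_j$ as the proposals in (5). Making the deviator's index uniform changes each $N_j$ by $O(\lambda)$, so $R_A+R_B=O(\mu)$. Hence every $\lambda^2$-equilibrium satisfies
$$\alpha+\beta=O(\lambda\mu),\qquad |J_A|=O(\lambda\mu).\tag{8}$$

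For (b), suppose first that the outcome is stable. The realized profile is then an equilibrium of $G_{\theta'}$ containing $y$, and it has $\mathbb Ee_D=O(\mu)$.

Suppose instead that the outcome is faithful. Then $x$ is part of Alice's predicted equilibrium of $G_\theta$, and $y$ is part of Bob's predicted equilibrium of $G_{\theta'}$. By (8), both $\alpha(x)$ and $\beta(y)$ are $O(\lambda\mu)$. Since $W_D=1$, Alice's realized cost is at least $\lambda\mathbb Ee_D-O(\lambda\mu)$. Her predicted cost is $O(\lambda\mu)$ and her gap is at most $\lambda^2$. So again $\mathbb Ee_D=O(\mu)$ in the realized profile.

In either case, Jensen's inequality conditional on $(a,b)$, together with the near-uniformity of the indices, gives
$$\|M_A(x)-M_B(y)\|^2\le\mathbb Ee_D+O(\lambda)=O(\mu).\qquad∎$$

#### 3) Completing the argument

*Proof of Theorem 1(b).* Put $\zeta=\gamma/10$. Since $B=O(\log Q)$, we can choose $Q$ with $B\le Q^\zeta$. Set
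$$t=\lfloor(\log m)^{1/(1+3\zeta)}\rfloor,\quad s=\lfloor\sqrt t/8\rfloor,\quad T=16s^2t\le t^2/4,\quad L=\lceil\log_QT\rceil .$$
Choose $\lambda$ so that $\Lambda^4\mu$ is a sufficiently small absolute constant. Then $\lambda$ depends only on $\gamma$ for three players, and $\lambda\ge c_\gamma/\log\log m$ for two. This gives the stated accuracies.

We have $B^L\le Bt^{2\zeta}$. So the logarithm of the number of actions is $O(DB^Lt\log(1/\lambda))$, which is at most $t^{1+3\zeta}\le\log m$ for large $m$. Also $1/(st)=O(t^{-3/2})$, which is at most $(\log m)^{-3/2+\gamma}$ for large $m$. It remains to bound $q$.

Consider a trajectory in the event (4). For each $\tau\in\{0,\dots,T/2\}$, Proposition 2(b) provides an equilibrium of $G_{\theta_{2\tau}}$ containing the strategy that Bob plays in that state. Take its matrices from Proposition 2(a), and write $Z_i^\tau=U_{2i+1}$ for $0\le i\le L$. By the choice of $\lambda$,
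$$\|Z_0^\tau-\varphi_1(Z_0^\tau)\|\le\frac\eta{10},\qquad\|Z_i^\tau-\Phi(Z_{i-1}^\tau)\|\le\frac1{100},\qquad\|Z_L^\tau-Z_L^{\tau+1}\|\le\frac1{20}.\tag{9}$$
In the first bound, $\varphi_1$ is the map of state $\theta_{2\tau}$. The third bound holds because both matrices are close to $M_A(x)$, where $x$ is Alice's strategy in state $\theta_{2\tau+1}$.

We claim that
$$\|Z_i^\tau-Z_i^{\tau'}\|\le1/20\quad\text{whenever }|\tau-\tau'|\le Q^{L-i}.$$
For $i=L$ this is in (9). Suppose it holds for some $i\ge1$. For such $\tau,\tau'$,
$$\|\Phi(Z_{i-1}^\tau)-\Phi(Z_{i-1}^{\tau'})\|\le\tfrac1{20}+\tfrac2{100}<\tfrac1{12}.$$
Lemma 3 gives $\|Z_{i-1}^\tau-Z_{i-1}^{\tau'}\|<1/(20Q)$. Adding at most $Q$ such bounds proves the claim for $i-1$.

In particular, $\|Z_0^0-Z_0^{T/2}\|\le1/20$. So at most $4\%$ of the rows of these two matrices differ by more than $1/4$. By the first bound in (9), in each matrix at most $1\%$ of the rows lie outside their sets $\operatorname{Fix}$. Hence $\theta_0^a$ and $\theta_T^a$ are linked for at least half of the indices $a\in[t]$.

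The $t$ chains are independent. Lemma 2 and Proposition 1(b) therefore give
$$q^T\le2^t(2\cdot4^{-t})^{t/2}\le2^{-t^2/2}.$$
Since $T\le t^2/4$, we obtain $q\le1/4$. ∎

## IV. Conclusion

Under the accuracy and size conditions of Corollary 1, the best seeded planning rule tolerates entrywise misspecification $(\log m)^{-3/2+o(1)}$ as the action sets grow, and $n^{-1+o(1)}$ as the population grows. The hard instances involve only two models, and in Theorem 1(b) only one player is mistaken. These are worst-case limits over all finite games, and the rules that attain them are not claimed to be computationally efficient.

Two questions remain. For exactly two players and a small *fixed* accuracy, our results place the tolerance only between orders $(\log m)^{-3/2}$ and $(\log m)^{-1}$. The sharp rate when $n$ and $m$ grow together is also not determined here.

## References

[1] B. L. Ferguson, C. Maheshwari, M. Wu, and S. Sastry, "Game-to-real gap: Quantifying the effect of model misspecification in network games," arXiv:2601.16367, 2026.

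[2] R. Meir and D. Parkes, "Playing the wrong game: Smoothness bounds for congestion games with behavioral biases," *ACM SIGMETRICS Perform. Eval. Rev.*, 2015.

[3] A. Yildirim, B. Collins, and B. L. Ferguson, "Stability despite misalignment: Model predictive game controllers with objective misspecifications," arXiv:2604.08303, 2026.

[4] N. Lanzetti, S. Fricker, S. Bolognani, F. Dörfler, and D. Paccagnan, "Strategically robust game theory via optimal transport," arXiv:2507.15325, 2025.

[5] J. Gonzales, M. Horwitz, E. Mazumdar, and L. J. Ratliff, "Strategically robust multi-agent reinforcement learning with linear function approximation," arXiv:2603.09208, 2026.

[6] H. Carlsson and E. van Damme, "Global games and equilibrium selection," *Econometrica*, 1993.

[7] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *STOC*, 2022.

[8] M. Bun et al., "Stability is stable: Connections between replicability, privacy, and adaptive generalization," *STOC*, 2023.

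[9] A. Naor and K. Ren, "Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$," arXiv:2502.10543.

[10] R. Lipton, E. Markakis, and A. Mehta, "Playing large games using simple strategies," *EC*, 2003.

[11] Y. Babichenko, S. Barman, and R. Peretz, "Simple approximate equilibria in large games," *EC*, 2014.

[12] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[13] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships," *J. ACM*, 2002.

[14] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geom. Funct. Anal.*, 1992.

[15] A. Naor, Y. Peres, O. Schramm, and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Math. J.*, 2006.

[16] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, 2015.

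[17] M. Hirsch, C. Papadimitriou, and S. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, 1989.

[18] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," *FOCS*, 2016.

[19] M. Jerrum and A. Sinclair, "Approximating the permanent," *SIAM J. Comput.*, 1989.

[20] G. R. Blakley and P. Roy, "A Hölder type inequality for symmetric matrices with nonnegative entries," *Proc. Amer. Math. Soc.*, 1965.

[21] Y. Babichenko, "Query complexity of approximate Nash equilibria," *J. ACM*, 2016.

[22] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NIPS*, 2007.

[23] I. Althöfer, "On sparse approximations to randomized strategies and convex combinations," *Linear Algebra Appl.*, 1994.

[24] Y. Babichenko, C. Papadimitriou, and A. Rubinstein, "Can almost everybody be almost happy?" *ITCS*, 2016.

[25] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Univ. Halle*, 1963.

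[26] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, 1959.

## Appendix

### Proof of Proposition 1

**Step 1: A path with a moving end.** By the Erdős–Sachs theorem [25], there is a $4097$-regular graph $H$ of girth greater than $12t$ on a set $V$ of $2^{O(t)}$ vertices. Fix $o\in V$.

A *configuration* consists of a vertex $v$, called the *hole*, and a bijection $\pi:V\setminus\{v\}\to V\setminus\{o\}$ that sends each vertex to a neighbor. The arcs $a\to\pi(a)$ form a path from $o$ to $v$, together with disjoint cycles. Configurations exist: Hall's theorem gives a permutation of $V$ along edges, and we delete its arc into $o$.

A *move* chooses a neighbor $w\ne o$ of $v$ and replaces the arc $v'\to w$, where $v'=\pi^{-1}(w)$, by $v\to w$. The new hole is $v'\ne v$. Choosing $w$ again undoes the move, so the moves define an undirected graph on configurations. For simple random walk on this graph, from any start and for any fixed $v^*\in V$, we claim that
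$$\Pr[\text{after $t$ moves the hole is within distance $t$ of $v^*$}]\le4^{-t}.\tag{10}$$

We may assume that the hole starts within distance $3t$ of $v^*$. It then stays in the ball of radius $5t$ about $v^*$, which is a tree. A move increases its distance from $v^*$ by $2$ unless $w$ is the parent of $v$. That exception has conditional probability at most $2^{-12}$, and it decreases the distance by at most $2$. Ending within distance $t$ requires at least $t/4$ exceptions. This has probability at most $2^t2^{-3t}$, proving (10).

**Step 2: Drawing the arcs.** For large $C_0$, a random choice gives vectors $c_a,c_a'\in\{\pm1\}^r$, for $a\in V$, whose pairwise inner products are at most $1/100$ in absolute value. The Gram matrix of any eight of them has eigenvalues in $[0.93,1.07]$. Now redefine $c_o'=c_o$.

Draw each possible arc $a\to b$, where $b\ne o$, as the curve
$$(1-\phi)c_a+\phi\,c_b+\xi(1-\xi)^2c_a'-\xi^2(1-\xi)c_b',\qquad\phi=3\xi^2-2\xi^3,\quad\xi\in[0,1].$$
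It runs from $c_a$ to $c_b$ with nonzero velocity, equal to $c_a'$ at the start and $c_b'$ at the end. Add one more arc, the *stem* $\xi\mapsto\xi c_o$, whose only vertex is $o$. All arcs lie in $[-2,2]^r$. By the Gram bound, arcs without a common vertex are more than $1/2$ apart, and only the stem comes within $1/2$ of the origin.

For a configuration with hole $v$, let $\Gamma$ be the union of its arcs and the stem. The coefficients of an interior point of an arc determine both the arc and $\xi$. So $\Gamma$ is an embedded $C^1$ curve, possibly disconnected, whose only ends are $0$ and $c_v$. Let $\tau(p)$ be its forward unit tangent at $p$. There is an absolute $K\ge1$ such that:

1. Points $p,p'\in\Gamma$ with $\|p-p'\|\le1/2$ are joined by a subarc of length at most $K\|p-p'\|$.
2. The tangent is $K$-Lipschitz in arc length, and $\|\tau\|_\infty\le K$.
3. $\langle\tau(p),p\rangle\ge-(1-1/K)\|p\|$.

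Indeed, one arc or two consecutive arcs form the image of one of finitely many embedded, regular, piecewise polynomial $C^1$ model curves under a linear map of bounded distortion. Properties 1 and 2 follow by compactness, using also that the coordinates of the velocity are bounded.

Property 3 is clear on the stem. On any other arc, compactness reduces it to checking that the velocity is never a negative multiple of the position. This is clear at $\xi=0$. For $\xi>0$, the coefficient of $c_b$ is positive in the position and nonnegative in the velocity.

**Step 3: A vector field.** Put $\rho=1/(100K^3)$. For $z\in I^r$, let $d=\operatorname{dist}(z,\Gamma)$, and let $p\in\Gamma$ be a nearest point.

We first recall the standard reason that $p$ is unique and Lipschitz in $z$ when $d\le3\rho$ [26]. Let $z'$ also be within $3\rho$ of $\Gamma$, with nearest point $p'$ and $\|z-z'\|\le\rho$. By minimality, $z-p$ has nonpositive inner product with the initial direction of the subarc from $p$ to $p'$. Properties 1 and 2 give
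$$\langle z-p,p'-p\rangle\le\tfrac32\rho K^3\|p-p'\|^2 .$$
Adding the symmetric inequality yields $\|p-p'\|\le2\|z-z'\|$.

Write $\tau=\tau(p)$, $\nu=(p-z)/d$ and $g=-z/\|z\|$. Let $g^*$ equal $g$ for $\|z\|\le1/8$ and $-\tau$ for $\|z\|\ge1/4$, with linear interpolation in $\|z\|$ between. Define $W(z)$ by linear interpolation in $d$ between the values
$$\tau\ \ (d=0),\qquad\nu\ \ (d=\rho),\qquad g^*\ \ (d=2\rho),\qquad g\ \ (d\ge3\rho).$$
For $d\le\rho$ this equals $(1-d/\rho)\tau+(p-z)/\rho$. Elsewhere $\|z\|\ge d\ge\rho$. Hence $W$ is $O(1)$-Lipschitz and $\|W\|_\infty=O(1)$ on $I^r$.

We claim that
$$\|W(z)\|\ge w_0:=1/(2\sqrt K)\quad\text{unless $d\le3\rho$ and $p=c_v$}.\tag{11}$$
This is clear for $d=0$ and for $d\ge3\rho$. Assume $0<d<3\rho$ and $p\ne c_v$.

If $p\ne0$, then $\nu\perp\tau$. If $p=0$, then $\langle\nu,\tau\rangle\ge0$ and $g^*=g=\nu$. If $\|z\|\le1/4$, then $p$ is the projection of $z$ onto the ray through $c_o$. In that case $\langle\nu,g\rangle\ge0$, and also $\langle g,-\tau\rangle\ge0$ when $p\ne0$. In all cases, therefore,
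$$\langle\nu,\tau\rangle\ge0,\qquad\langle\nu,g^*\rangle\ge0,\qquad\|g^*\|\ge1/\sqrt2 .$$
This gives $\|W\|\ge1/2$ for $d\le2\rho$.

For $2\rho\le d\le3\rho$, either $W=g$, or $\|z\|\ge1/8$ and $W$ is a convex combination of $g$ and $-\tau$. In the latter case, property 3 gives
$$\langle g,-\tau\rangle\ge-1+1/K-48\rho\ge-1+1/(2K).$$
So $\|W\|^2\ge1/(4K)$, which proves (11).

**Step 4: Fading the field near the hole.** For an arc $e$, let $\operatorname{dist}_H(v,e)$ be the graph distance from $v$ to the nearest vertex of $e$. Define
$$\chi_v(z)=\min\Big\{1,\ \min_e\Big[\tfrac2t\big(\operatorname{dist}_H(v,e)-1\big)_++10\big(\operatorname{dist}(z,e)-3\rho\big)_+\Big]\Big\},$$
where $e$ ranges over all possible arcs, including the stem. This function is $10$-Lipschitz, and it vanishes on the exceptional set in (11).

Consider two adjacent configurations, with holes $v,v'$ and fields $W,W'$. Their holes are at distance $2$, so $|\chi_v-\chi_{v'}|\le4/t$. Their curves differ only in the arcs $v\to w$ and $v'\to w$. Both $\chi_v$ and $\chi_{v'}$ vanish within $3\rho$ of these arcs, and $W=W'$ everywhere else.

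Subdivide each edge of the configuration graph into $s$ edges. Let $\Theta$ be the resulting vertex set, and let $(\theta_i)$ be stationary simple random walk on it. For the state $\theta$ at fraction $\alpha$ of the way along the edge above, put
$$\chi=(1-\alpha)\chi_v+\alpha\chi_{v'},\qquad F_\theta(z)=\operatorname{clip}\big(z+\kappa\chi(z)W(z)\big).$$
Here $\operatorname{clip}$ truncates each coordinate to $I$, and $\kappa>0$ is an absolute constant with $\kappa\|W\|_\infty\le1$. Since $\chi W=\chi W'$, the definition is consistent at both endpoints. The maps are $O(1)$-Lipschitz, and (a) holds.

We next locate the approximate fixed points. Clipping affects only coordinates with $|z_i|>3$. In those coordinates, $g$ and $\nu$ point inward. So the amount clipped is at most $\kappa\chi K$, and it is zero if $d\ge3\rho$. If $d\le3\rho$, such coordinates form a fraction at most $9\rho^2$, because $p\in[-2,2]^r$. With (11), this gives
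$$\|F_\theta(z)-z\|\ge\kappa\chi(z)(w_0-3K\rho)\ge\kappa\chi(z)w_0/2 .$$
Set $\eta=\kappa w_0/4$. Then $z\in\operatorname{Fix}(\theta)$ forces $\min(\chi_v(z),\chi_{v'}(z))\le1/2$. Consequently,
$$z\text{ is within }\tfrac1{10}\text{ of an arc }e\text{ with }\operatorname{dist}_H(v,e),\ \operatorname{dist}_H(v',e)\le t/4+3.\tag{12}$$

**Step 5: The hole escapes.** Let $v_0$ be the hole at an endpoint of an original edge containing $\theta_0$. Let $v_T$ be the hole of the last configuration visited by time $T$, or $v_0$ if none has been visited.

Suppose that $\theta_0$ and $\theta_T$ are linked, and assign an arc to each point of the link by (12). Consecutive arcs are within $1/4+2/10<1/2$ of each other, so they share a vertex. Hence
$$\operatorname{dist}_H(v_0,v_T)\le2(t/4+3)+t/10+1\le t .\tag{13}$$
If $s=1$ and $T=t$, then (10) proves (b).

Now let $T=16s^2t$. The first *phase* ends when the walk first visits a configuration. Each later phase ends when it visits a configuration different from the previous one. During a later phase, the distance from the previous configuration is a reflected simple random walk, stopped on reaching $s$. By symmetry, the configuration reached is uniform among the neighbors and independent of the duration of the phase.

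From any position, the expected remaining duration of a phase is at most $s^2$. So each of the $8t$ consecutive windows of length $2s^2$ contains the end of a phase with conditional probability at least $1/2$. Fewer than $t$ complete moves therefore occur with probability at most
$$\Pr[\operatorname{Bin}(8t,\tfrac12)\le t]\le2^t(3/4)^{8t}\le4^{-t}.$$
Otherwise, condition on $\theta_0$, on the first phase and on all phase durations, and apply (10) to the last $t$ complete moves with $v^*=v_0$. This shows that (13) has conditional probability at most $4^{-t}$. Adding the two bounds proves (b). ∎

### Proof of Lemma 3

Let $B$ be even, let $M=Bd/2$, and let $A$ be an $M\times d$ matrix of independent standard Gaussians. Put $\Omega=2\ell A/\sqrt d$, and define $h(z)=(\cos\Omega z,\sin\Omega z)$ entrywise on $\mathbb R^d$. For $\Delta=z-z'$,
$$\|h(z)-h(z')\|^2=\|h(\Delta)-h(0)\|^2=\frac1M\sum_{i=1}^M\big(1-\cos(\Omega\Delta)_i\big).$$
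With probability at least $1-e^{-M/2}$, the usual operator norm of $A$ is at most $3\sqrt M$. The last expression is then at most $18\ell^2\|\Delta\|^2$, so $h$ is $5\ell$-Lipschitz.

For a fixed $\Delta$ with $\|\Delta\|\ge1/\ell$, the same expression has mean at least $1-e^{-2}$. By Hoeffding's inequality, it is below $1/2$ with probability at most $e^{-M/16}$. The set $\{1/\ell\le\|\Delta\|\le8\}$ has a $1/(25\ell)$-net of at most $(401\ell)^d$ points. For a suitable $B=O(\log\ell)$, some $A$ therefore satisfies both the Lipschitz bound and the lower bound at every net point. Since $\sqrt{1/2}-1/5>1/2$, we get
$$\|z-z'\|\ge1/\ell\quad\Longrightarrow\quad\|h(z)-h(z')\|\ge1/2\qquad(z,z'\in I^d).\tag{14}$$

Now suppose that $\varrho=\|U-U'\|\ge30/\ell$. Entries differ by at most $8$, so at least a fraction $\varrho^2/100$ of the columns differ by at least $\varrho/2$. After the column step, (14) shows that the mean square difference over these columns is at least $1/4$.

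Entries now differ by at most $2$. So at least $1/32$ of the rows have mean square difference at least $1/8$ over these columns. Each such row has total squared distance at least $\varrho^2/800\ge1/\ell^2$. Applying (14) to these rows gives
$$\|\Phi(U)-\Phi(U')\|^2\ge\tfrac1{32}\cdot\tfrac14>\tfrac1{144}.\qquad∎$$
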